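\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}

\begin{document}
\title{The resolution limit and the critical dimension of
orthogonalization by diffusion distance feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryner and Karlsson cluster data by repeatedly reweighting a Gaussian Markov
kernel with its own diffusion distance. We ask which sets can become clusters
of this process. For bandwidth $\epsilon$ and feedback strength $c$, we prove
that a cluster of stationary mass $m$ has variance at most
$(1+o(1))\,\epsilon m/(16c)$ in every direction, apart from a negligible
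fraction of its points, when the feedback is strong or the mass is small. The
constant $16$ is sharp. It follows that the method has a critical dimension.
The doubly stochastic iteration has fixed points for arbitrarily large $c$ if
and only if the data distribution is singular with respect to two-dimensional
Hausdorff measure. For a bounded density in two or more dimensions, strong
feedback drives every initial kernel to the identity operator. On the unit
square, arbitrarily fine clusterings are fixed points when $c<\pi\epsilon/4$,
and are not when $c>\pi\epsilon/4$.
\end{abstract}

\section{Introduction}

Diffusion maps \cite{CL} describe a data set by a random walk, and several
methods update such a walk with information taken from the walk itself.
Examples are Markov clustering \cite{vD}, iterated diffusion maps \cite{BH} and
diffusion condensation \cite{Br,Hu}. In the orthogonalization method of Ryner
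and Karlsson \cite{RK}, a fixed prior kernel is multiplied by $e^{-cL_p}$ and
normalized, where $L_p$ is the squared diffusion distance of the current kernel
$p$. They analyze the method for small $c$, where it is a contraction. They
also remark that $c$ acts as a resolution, and that in general it is not known
whether the iterates have an accumulation point.

In this paper we determine what this resolution is. Suppose that a set of mass
$m$ has been separated from the rest of the data. Inside it the feedback has
effective strength $c/m$, and it amplifies the internal variation of the set
just as it amplified the separation. If $\sigma^2$ is the largest variance of
the set, a formal linearization updates its leading internal eigenvalue by
\[
\lambda\mapsto \frac{2\sigma^2}{\epsilon}+\frac{2c}{m}\lambda^2 .
\]
This map has a fixed point exactly when
\begin{equation}\label{eq:law}
\sigma^2\le \frac{\epsilon m}{16c}.
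\end{equation}
The computation is only a heuristic, since a fixed point need not be
continuous, stable, or uniformly close to a block kernel. We prove that
\eqref{eq:law} is nevertheless the correct condition. It compares a squared
length with a mass, and this makes dimension two critical.

\subsection{Our contribution}
We establish the following.
\begin{itemize}[noitemsep,topsep=0pt]
\item Condition \eqref{eq:law} is asymptotically necessary for both iterations
of \cite{RK} (Theorem~\ref{thm:nec}). It is asymptotically sufficient for the
doubly stochastic iteration, and on finite data for both
(Theorem~\ref{thm:suff}, Corollary~\ref{cor:row}).
\item For both iterations, strong feedback concentrates the stationary
distribution of every fixed point on a set of small two-dimensional content. In
the doubly stochastic case this gives an exact criterion for the existence of
fixed points at large $c$ (Theorems~\ref{thm:conc} and~\ref{thm:exist}).
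\item On data of dimension at least two, the doubly stochastic iteration with
strong feedback collapses from every starting point
(Theorem~\ref{thm:collapse}).
\item In the plane, small clusters cease to exist at $c=\pi\epsilon/4$
(Corollary~\ref{cor:plane}).
\end{itemize}

\section{Background}

We first fix notation and then describe the earlier ideas that we use.

\subsection{The two iterations}

The data is a Borel probability measure $\mu$ with compact support
$X\subset\mathbb R^d$ of diameter at most $R$. Finite data sets are included.
All sets are Borel, and partitions are finite and taken up to null sets.

Let $p(x,y)$ be a transition density with respect to $\mu$, bounded away from
zero and infinity. Write $\nu$ for its stationary distribution and $k(x,y)$ for
the transition density with respect to $\nu$. Put
\[
L_p(x,y)=\|k(x,\cdot)-k(y,\cdot)\|^2_{L^2(\nu)},\qquad
W_p(x,y)=e^{-|x-y|^2/\epsilon-cL_p(x,y)} .
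\]
With a diffusion map prior, the two iterations of \cite{RK} are given by
\[
f(p)(x,y)=\frac{W_p(x,y)\beta(y)}{D_p(x)},\qquad
f_2(p)(x,y)=b(x)b(y)W_p(x,y).
\]
Our $c$ is their $c_2$. The fixed weight $\beta$, with $\log\beta$ bounded, is
the density normalization of the prior, and $D_p$ normalizes the rows. The
factor $b>0$ makes $f_2(p)$ doubly stochastic. For a symmetric kernel with
bounded logarithm there is a unique such factor with $\log b$ bounded
\cite{CaL}. We let $f_2$ act on all bounded symmetric doubly stochastic kernels
$p\ge0$, with $\nu=\mu$ and $k=p$.

The theorems are stated for general $\epsilon$. \emph{In the lemmas and in all
proofs we rescale the data so that $\epsilon=2$.} Constants $C$ depend only on
$d$ and $R$.

An orbit of $f_2$ is then a sequence of bounded symmetric transition densities
$k_n$, with respect to a single measure $\nu$, such that
\begin{equation}\label{eq:orbit}
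k_{n+1}(x,y)=a_n(x)a_n(y)
\exp\big(\ip xy+2c\ip{k_n(x,\cdot)}{k_n(y,\cdot)}_{L^2(\nu)}\big)
\end{equation}
with $\log a_n$ bounded. A fixed point of $f$ has $\nu\propto D_p\beta\mu$ and
$k(x,y)\propto W_p(x,y)/(D_p(x)D_p(y))$, so it gives a constant sequence of the
same form. All lemmas below concern an arbitrary sequence \eqref{eq:orbit}.

\subsection{Leakage and clusters}

Let $K_n$ be the operator on $L^2(\nu)$ with kernel $k_n$, and let
$Q_n=k_n\,\nu\otimes\nu$ be the joint law of two consecutive states. We drop
$n$ at a fixed point. The \emph{leakage} of a set is
\[
\ell_n(A)=Q_n(A\times A^c)=\tfrac12\iint|1_A(x)-1_A(y)|\,dQ_n .
\]
Thus $|\ell_n(A)-\ell_n(B)|\le\nu(A\triangle B)$, and both $A\cap B$ and
$A\setminus B$ have leakage at most $\ell_n(A)+\ell_n(B)$. The leakage of a
partition is the sum of the leakages of its parts. We write $\nu_A$ for $\nu$
conditioned on $A$, and $\sigma^2(A)$ for the largest eigenvalue of the
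covariance matrix of $\nu_A$.

In an ideal cluster the walk stays inside and forgets its position in one step.
We use a weak form of this. A set $A$ with $\nu(A)>0$ is a
\emph{$\delta$-cluster} if
\begin{equation}\label{eq:cluster}
\Big|\frac{Q(S\times T)}{\nu(A)}-\nu_A(S)\nu_A(T)\Big|\le\delta
\qquad\text{for all }S,T\subset A .
\end{equation}
A mass $m\in(0,1]$ is \emph{$\delta$-fine} if $m\log(e/m)\le\delta c$. All
masses are $\delta$-fine when $c\ge1/\delta$, and for any $c>0$ all
sufficiently small masses are. For $t=c/m$, fineness gives $t\ge1/\delta$ and
$m\ge e^{-\delta t}$.

\subsection{Related techniques}

Resolution limits are known for other clustering methods, most notably
modularity \cite{FB}. Doubly stochastic Gaussian kernels without feedback are
studied in \cite{LCK,La}. The first inequality in Lemma~\ref{lem:gauss} is a
form of the commutation relation in the Bargmann space \cite{Bar}, and the
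second adapts a Fourier positivity argument of Banaszczyk \cite{Ban}.
Alternating diffusion with thresholding, as in Lemma~\ref{lem:seal}, goes back
to \cite{MBO}. Random threshold cuts and recursive splitting are standard in
spectral partitioning, see \cite{KVV}.

\section{Main approach}

The feedback has two effects. It seals a set of moderate leakage, and inside a
sealed set it shortens the steps of the walk. We quantify both, deduce that
\eqref{eq:law} is necessary, and then construct fixed points up to this limit.

\subsection{Two inequalities for Gaussian kernels}

For $v=(z,g)\in\mathbb R^d\oplus L^2(\nu)$, a \emph{feature} with coefficient
$v$ is a function
\[
u(x)=\ip zx+\sqrt{2c}\,K_ng(x)+\text{constant}.
\]
Features are bounded. Write $[\psi,h]=\iint\psi(x)h(y)\,dQ_{n+1}$.

\begin{lemma}\label{lem:gauss}
The operator $K_{n+1}$ is positive semidefinite, and for $\psi,h\in L^2(\nu)$,
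\begin{equation}\label{eq:unc}
[\psi,uh]^2\le\big(|v|^2[\psi,\psi]+[u\psi,u\psi]\big)[h,h].
\end{equation}
If $|v|\le1$ and $\Delta=u(x)-u(y)$, then for every $s\ge0$ and every set $I$,
\begin{equation}\label{eq:tail}
Q_{n+1}(\Delta>s)\le e^{-s^2/2},\qquad
\iint_{I\times I}|\Delta|\,dQ_{n+1}\le\nu(I).
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity assume $|v|\le1$. The exponent in \eqref{eq:orbit} is the Gram
kernel of $\Phi(x)=(x,\sqrt{2c}\,k_n(x,\cdot))$. It remains a Gram kernel after
subtracting $\ip v{\Phi(x)}\ip v{\Phi(y)}$. By the Schur product theorem,
\[
k_{n+1}(x,y)=e^{u(x)u(y)}r(x,y)=e^{-\Delta^2/2}\tilde r(x,y)
\]
with $r,\tilde r$ bounded and positive semidefinite. The constant in $u$ only
contributes factors of the form $a(x)a(y)$.

Let $(\cdot,\cdot)$ be the semi-inner product defined by $r$. Then
$[\psi,h]=\sum_j(u^j\psi,u^jh)/j!$, which proves positivity. Cauchy--Schwarz
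gives
\[
[\psi,uh]^2\le\sum_{j\ge0}\frac{j+1}{j!}(u^j\psi,u^j\psi)\;
\sum_{j\ge0}\frac{(u^{j+1}h,u^{j+1}h)}{(j+1)!}.
\]
The first sum equals $[\psi,\psi]+[u\psi,u\psi]$, and the second is at most
$[h,h]$.

Next, $F(\zeta)=\iint_{I\times I}e^{i\zeta\Delta}\tilde r\,d\nu\,d\nu$ is
nonnegative for real $\zeta$. With $Z$ a standard normal variable,
\[
\iint_{I\times I}e^{s\Delta}dQ_{n+1}
=e^{s^2/2}\,\mathbb E\big[e^{-isZ}F(Z)\big]
\le e^{s^2/2}\,\mathbb EF(Z)=e^{s^2/2}Q_{n+1}(I\times I).
\]
Markov's inequality with $I=X$ gives the tail bound. Expanding at $s=0$ gives
$\iint_{I\times I}\Delta^2dQ_{n+1}\le Q_{n+1}(I\times I)\le\nu(I)$, and
Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Sealing of a set}

\begin{lemma}\label{lem:seal}
There is an absolute constant $\delta_1>0$ with the following property. Let $m$
be $\delta_1$-fine, $t=c/m$, $\nu(A)\le2m$ and $\ell_n(A)\le m/20$. Then there
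is a set $A^*$ with
\[
\nu(A\triangle A^*)\le12\ell_n(A)+mt^{-4},\qquad
\ell_{n+j}(A^*)\le mt^{-4}\quad(10\le j\le t).
\]
\end{lemma}

\begin{proof}
Consider one step from time $i$ to time $i+1$, for a set $B$ with
$\nu(B)\le3m$. Put $w=K_i1_B$ and $\ell=\ell_i(B)$, so that
$\|w-1_B\|_1=2\ell$. For $s\in[\frac12,\frac23]$ the set $B'=\{w>s\}$ satisfies
$\nu(B\triangle B')\le6\ell$. The set $I=\{\frac13\le w\le\frac56\}$ satisfies
$\nu(I)\le12\ell$.

A pair with $w(x)>s\ge w(y)$ either lies in $I\times I$ or has
$w(x)-w(y)>\frac16$. The function $\sqrt{2t/3}\,w$ is a feature with $|v|\le1$.
Averaging over $s$ and using \eqref{eq:tail}, we find $s$ such that
\[
\ell_{i+1}(B')\le3\iint_{I\times I}|w(x)-w(y)|\,dQ_{i+1}+e^{-t/108}
\le\frac{45}{\sqrt t}\,\ell+mt^{-7}.
\]
The last inequality uses fineness.

Repeat this step from $B_0=A$ at time $n$. By induction, for $j\le t$,
\[
\ell_{n+j}(B_j)\le(45/\sqrt t)^j\ell_n(A)+2mt^{-7},\qquad
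\nu(A\triangle B_j)\le12\ell_n(A)+12mt^{-6}.
\]
The second bound keeps $\nu(B_j)\le3m$. Take $A^*=B_{10}$. For $10\le j\le t$,
both $\ell_{n+j}(B_j)$ and $\nu(A^*\triangle B_j)$ are $O(mt^{-5})$. Their sum
is at most $mt^{-4}$ when $\delta_1$ is small.
\end{proof}

\subsection{The step length inside a sealed set}

Fix $m>0$, a set $A$ with $0<\nu(A)\le m$, and a unit vector
$z\in\mathbb R^d$. Put $t=c/m$. We want to bound
\[
\cD_n(A,z)=\tfrac12\iint_{A\times A}\ip z{x-y}^2\,dQ_n .
\]
In this subsection norms and inner products of functions are those of
$L^2(\nu_A)$. Let $T_nh$ be the restriction of $K_n(1_Ah)$ to $A$. For $n\ge1$
the spectrum of $T_n$ lies in $[0,1]$. Let $\xi$ be the function $\ip zx$ minus
its mean on $A$, and let $V=\|\xi\|^2\le R^2$. For $0<\theta\le1$ define
\[
N_n(\theta)=\ip\xi{\omega_\theta(T_n)\xi},\quad
\omega_\theta(\lambda)=\frac{\theta(1-\lambda)}{\lambda+\theta(1-\lambda)},\quad
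\tilde N_n(\theta)=\Big\langle\xi,\frac{\theta}{\theta+2tT_n^2}\,\xi\Big\rangle .
\]
Since $N_n(1)=\ip\xi{(1-T_n)\xi}$, we have $\cD_n(A,z)\le\nu(A)N_n(1)$. The
next inequality takes the place of the linearization in the introduction.

\begin{lemma}\label{lem:step}
For $0<\theta\le1$,
\[
N_{n+1}(\theta)\le
\frac{\theta\tilde N_n(\theta)}{\theta+\tilde N_n(\theta)}
+R^2\,\frac{\ell_{n+1}(A)}{\nu(A)} .
\]
\end{lemma}

\begin{proof}
Write $T=T_{n+1}$, and let $\chi=1-T1$ be the probability of leaving $A$. For a
feature $u$ with coefficient $v$, put $\tilde u=(1-\chi)u$. Apply
\eqref{eq:unc} with $\psi=1_A$ and $h$ supported on $A$. Since
$\ip u{Tu}\le\ip{1-\chi}{u^2}$, the inequality between the geometric and
arithmetic means gives
\[
2\ip{\tilde u}h-\ip h{Th}\le|v|^2+\ip{1-\chi}{u^2}.
\]
Choose $h=(\theta+(1-\theta)T)^{-1}\xi$. Then
$N_{n+1}(\theta)=\|\xi\|^2-\ip{Th}\xi$, and expanding the squares shows that
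\[
N_{n+1}(\theta)+(1-\theta)\|\tilde u-Th\|^2
=\|\xi-\tilde u\|^2+\theta\big(2\ip{\tilde u}h-\ip h{Th}-\|\tilde u\|^2\big).
\]
Consequently
\begin{align*}
N_{n+1}(\theta)
&\le\theta|v|^2+\int\big((\xi-\tilde u)^2+\chi(1-\chi)u^2\big)d\nu_A\\
&=\theta|v|^2+\int\big((1-\chi)(\xi-u)^2+\chi\xi^2\big)d\nu_A\\
&\le\theta|v|^2+\|\xi-u\|^2+R^2\ell_{n+1}(A)/\nu(A).
\end{align*}
For $g$ supported on $A$ and real $s$, there is a feature equal to
$s\xi+(1-s)T_ng$ on $A$, with $|v|^2\le s^2+(1-s)^2\|g\|^2/(2t)$. For this
feature,
\[
\theta|v|^2+\|\xi-u\|^2\le
\theta s^2+(1-s)^2\Big(\|\xi-T_ng\|^2+\frac\theta{2t}\|g\|^2\Big).
\]
The minimum of the bracket over $g$ is $\tilde N_n(\theta)$. Minimizing over
$s$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $t\ge4$ and $n\ge1+\log_2t$. If $\ell_j(A)\le mt^{-2}$ for
$n-\log_2t\le j\le n$, then
\begin{equation}\label{eq:rough}
\cD_n(A,z)\le Cm/t .
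\end{equation}
If moreover the sequence is constant and $m=\nu(A)$, then
\begin{equation}\label{eq:sharp}
\cD(A,z)\le\Big(\frac18+4V+Ct^{-1/4}\Big)\frac mt .
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda\in[0,1]$ we have
\[
\frac{\theta}{\theta+t\lambda^2}\le
\Big(1+\frac1{t\theta}\Big)\omega_\theta(\lambda)+\frac{4\theta}t .
\]
For $\lambda\ge\frac12$ the last term suffices. For $\lambda\le\frac12$, use
$\lambda/(1-\lambda)\le2\lambda\le t\lambda^2+1/t$. With
$\tau=R^2mt^{-2}/\nu(A)$, Lemma~\ref{lem:step} therefore gives, in the stated
time window and for $\theta\le\frac12$,
\begin{equation}\label{eq:double}
N_j(\theta)\le\theta+\tau,\qquad
N_{j+1}(2\theta)\le\Big(1+\frac1{t\theta}\Big)N_j(\theta)
+\frac{4\theta V}t+\tau .
\end{equation}
Start at time $n-J$ with $\theta=2^{-J}$, where $J=\lfloor\log_2t\rfloor$, and
double $J$ times. The product of the factors is at most $e^2$. Hence
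$N_n(1)\le e^2\big((2+4V)/t+(J+1)\tau\big)$, which proves \eqref{eq:rough}.

For \eqref{eq:sharp} put $a=1/(8(t-1))$. When $\lambda\le\frac12$ we have
$\lambda/(1-\lambda)\le\lambda+2\lambda^2\le2t\lambda^2+a$. As above, this gives
$\tilde N(\theta)\le(1+a/\theta)N(\theta)+2\theta V/t$. The function
$x\mapsto\theta x/(\theta+x)$ is increasing and $1$-Lipschitz, so $N=N(\theta)$
satisfies
\[
N\le\frac{(\theta+a)N}{\theta+N}+\zeta,\qquad
\zeta=\frac{2\theta V}t+\frac{R^2}{t^2}.
\]
Equivalently $N(N-a)\le\zeta(\theta+N)$, and hence $N\le a+\zeta(1+\theta/a)$.
Take for $\theta$ a power of two in $[\frac12t^{-3/4},t^{-3/4}]$. Then
$N(\theta)\le a+Ct^{-3/2}$. Now double up to $\theta=1$ by \eqref{eq:double}.
This time the product of the factors is $1+O(t^{-1/4})$, and \eqref{eq:sharp}
follows.
\end{proof}

\subsection{The resolution limit}

\begin{theorem}\label{thm:nec}
For every $\eta>0$ there is $\delta=\delta(\eta,d,R,\epsilon)>0$ such that the
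following holds. Let $A$ be a $\delta$-cluster of a fixed point of $f$ or
$f_2$, and let $m=\nu(A)$ be $\delta$-fine. Then there is $S\subset A$ with
$\nu(S)\ge(1-\eta)m$, $\diam S\le\eta$ and
\[
\sigma^2(S)\le(1+\eta)\frac{\epsilon m}{16c}.
\]
\end{theorem}

\begin{proof}
Put $t=c/m$, and let $o(1)$ refer to $\delta\to0$. Taking $S=T=A$ in
\eqref{eq:cluster} gives $\ell(A)\le\delta m$. Lemma~\ref{lem:seal} provides
$A^*$ with $\nu(A\triangle A^*)=o(m)$, and Lemma~\ref{lem:energy} applies to
$A^*$ with the mass $\nu(A^*)$.

Let $B=A\cap A^*$, let $x^0$ be a coordinatewise median of $\nu_B$, and put
$r=\delta^{-1/4}t^{-1/2}\le\delta^{1/4}$. Consider
$S'=B\cap\{x_i\le x_i^0\}$ and $T'=B\cap\{x_i>x_i^0+r\}$. By \eqref{eq:rough},
\[
Q(S'\times T')\le Cm/(tr^2)=o(m).
\]
Since $\nu_A(S')\ge\frac14$, \eqref{eq:cluster} gives $\nu_A(T')=o(1)$. The
lower tails are treated in the same way. Therefore
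$S=B\cap\{|x-x^0|_\infty\le r\}$ has mass $(1-o(1))m$ and diameter $o(1)$.

In particular $\sigma^2(A^*)=o(1)$, so \eqref{eq:sharp} gives
$\cD(S,z)\le(\frac18+o(1))m/t$ for every unit $z$. Expand $\ip z{x-y}^2$ around
$x^0$ into three products of functions of one variable. Integrating
\eqref{eq:cluster} over their level sets gives
\[
\nu_A(S)^2\operatorname{Var}_{\nu_S}\ip zx
\le\frac{\cD(S,z)}m+C\delta r^2\le\frac{1+o(1)}{8t}.\qedhere
\]
\end{proof}

The next theorem shows that the constant cannot be improved.

\begin{theorem}\label{thm:suff}
Let $\eta\in(0,1)$, and let $\delta$ be small enough in terms of $\eta$ and
$\epsilon$. Suppose that $X$ is partitioned into sets $A_i$ of diameter at most
$\delta$ and with $\delta$-fine masses $m_i=\mu(A_i)$, such that, for
$\nu=\mu$,
\[
\sigma^2(A_i)\le(1-\eta)\frac{\epsilon m_i}{16c}\qquad\text{for all }i .
\]
Then the iteration $f_2$, started at $\sum_i1_{A_i\times A_i}/m_i$, converges in
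$L^2$ to a fixed point of which every $A_i$ is a $\delta$-cluster.
\end{theorem}

\begin{proof}
Put $s=1-\eta$, $t_i=c/m_i$ and $\tau_i=e^{-t_i/4}$. We first choose $\rho>0$
small in terms of $\eta$, and then $\delta$. Constants in $O(\cdot)$ are
absolute, and $o(\cdot)$ refers to $\delta\to0$, uniformly in $i$. Fineness
gives $\tau_it_i^2/m_i=o(1)$.

Let $\cB$ consist of the symmetric doubly stochastic kernels with
$0\le p\le\tau_i\tau_j$ on $A_i\times A_j$ for $i\ne j$, and with
$p=(1+H_i)/m_i$ on $A_i\times A_i$, where
\begin{equation}\label{eq:B}
|H_i|\le\sqrt\rho,\qquad \|H_i\|\le\frac s{4t_i},\qquad
\|H_i(x,\cdot)\|^2\le\frac\rho{2t_i}.
\end{equation}
The norms are the operator norm and the function norm of $L^2(\mu_{A_i})$. The
set $\cB$ is closed in $L^2$ and contains the starting point. The middle bound
implies \eqref{eq:cluster}. It thus suffices to show that
$p\mapsto p^+=f_2(p)$ maps $\cB$ into itself and is a contraction there.

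\emph{Entries between blocks.} For $x\in A_i$, let $\bar x_i$ be the mean of
$A_i$ and put
\[
\phi_x=\big(x-\bar x_i,\ \sqrt{2t_i}\,H_i(x,\cdot),\
\sqrt{2c}\,p(x,\cdot)1_{A_i^c}\big)
\in\mathbb R^d\oplus L^2(\mu_{A_i})\oplus L^2(\mu).
\]
Then $|\phi_x|^2\le\frac54\rho$, and on $A_i\times A_i$ we have
$W_p=e^{-|\phi_x-\phi_y|^2/2}\ge\frac12$. On $A_i\times A_j$ we have
$L_p\ge\frac1{2m_i}+\frac1{2m_j}$, so $W_p\le\tau_i^2\tau_j^2$.

Let $\bar b_i$ be the mean of $b$ on $A_i$. The row sums of $p^+$ give
$b\,m_i\bar b_i\le2$ on $A_i$, so $\bar b_i\le\sqrt{2/m_i}\le1/\tau_i$.
Averaging the row sums over $A_i$ now gives $1\le m_i\bar b_i^2+\tau_i$. Hence
$b\le\sqrt{8/m_i}\le1/\tau_i$ on $A_i$, and $p^+\le\tau_i\tau_j$ between
blocks. In particular, the probability $\chi(x)$ of leaving $A_i$ under $p^+$
is at most $\tau_i$.

\emph{Entries within a block.} Drop the index $i$. The kernel
$G(x,y)=\ip{\phi_x}{\phi_y}$ is a sum of three Gram kernels, and
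\[
\|G\|\le\frac s{8t}+2t\Big(\frac s{4t}\Big)^2+2c\tau^2
=\Big(1-\frac\eta2+o(1)\Big)\frac s{4t}.
\]
Let $\Gamma=e^G-1$ entrywise. It is a Gram kernel with
$|\Gamma|\le\frac32\rho$. Entrywise multiplication by $G$ multiplies the
operator norm of a Gram kernel by at most $\sup|\phi_x|^2$. Thus
\[
\|\Gamma\|\le(1+O(\rho))\|G\|,\qquad
\|\Gamma(x,\cdot)\|^2\le\Gamma(x,x)\|\Gamma\|\le\frac{3\rho}{8t}.
\]
With $\alpha=\sqrt m\,b\,e^{-|\phi|^2/2}$ and $\bar\alpha$ its mean, we have
\[
1+H^+(x,y)=\alpha(x)\alpha(y)(1+\Gamma(x,y)),\qquad
\bar\alpha\alpha+\alpha\cdot(\Gamma\alpha)=1-\chi .
\]
The second identity first gives $\bar\alpha\alpha=1+O(\rho)$. Hence
$\alpha=1+O(\rho)$ and $|H^+|=O(\rho)$. Let $\Pi$ be the projection onto
functions of mean zero. The same identity then gives $\|\Pi\alpha\|=O(1/t)$.
Since $H^+1=-\chi$, we obtain
\begin{align*}
\|H^+\|&\le2\tau+\|\Pi\alpha\|^2+\|\alpha\|_\infty^2\|\Gamma\|
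\le\frac s{4t},\\
\|H^+(x,\cdot)\|&\le\tau+\|\alpha\|_\infty\|\Pi\alpha\|
+\|\alpha\|_\infty^2\|\Gamma(x,\cdot)\|\le\sqrt{\frac\rho{2t}} .
\end{align*}
So $p^+\in\cB$. We also record that
\begin{equation}\label{eq:b}
b=(1+O(\rho))\,m_i^{-1/2}\quad\text{on }A_i .
\end{equation}

\emph{Contraction.} Let $w=1/m_i$ on $A_i\times A_i$ and $w=\tau_i\tau_j$ on
$A_i\times A_j$. For $p,p'\in\cB$ put $E=p-p'$, $E^+=p^+-p'^+$ and
$\bar p=(p+p')/2$. Define
\[
\Lambda(y)^2=\int\frac{E(x,y)^2}{w(x,y)}\,d\mu(x),\qquad
\|E\|_*^2=\int\Lambda^2d\mu .
\]
Let $\circ$ denote composition of kernels. Up to functions of one variable,
$\log(p^+/p'^+)$ equals $2c(\bar p\circ E+E\circ\bar p)$. The kernel $E^+$ is
symmetric with zero marginals, and $p^+,p'^+\le(1+\sqrt\rho)w$. Hence, with
$Y=4c\,\bar p\circ E$,
\[
\frac{\|E^+\|_*^2}{1+\sqrt\rho}\le\iint E^+\log\frac{p^+}{p'^+}
=\iint E^+Y\le\|E^+\|_*\Big(\iint wY^2\Big)^{1/2}.
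\]
For $x\in A_i$ we have $\bar p(x,\cdot)\le2/m_i$, so
$|Y(x,y)|=O(t_i)\Lambda(y)$. The blocks with $i\ne j$ therefore contribute
$o(1)\|E\|_*^2$ to $\iint wY^2$. For $x,y\in A_i$, we may subtract $1/m_i$ from
$\bar p(x,\cdot)$, because $E$ has zero marginals. This gives
\[
Y(x,y)=4c\,\big(\bar H_iE(\cdot,y)\big)(x)+O(t_i\sqrt{\tau_i})\Lambda(y),
\]
where $\bar H_i$ belongs to $\bar p$. By \eqref{eq:B}, the first term has norm
at most $4t_i\|\bar H_i\|\Lambda(y)\le s\Lambda(y)$ in $L^2(\mu_{A_i})$.
Altogether $\|E^+\|_*\le(1+\sqrt\rho)(s+o(1))\|E\|_*$, and the factor is less
than one.
\end{proof}

For the row stochastic iteration, the stationary mass of a cluster is
proportional to the square of its weight. Given a partition, let $\bar\nu$ be
the probability measure proportional to
$\sum_i(\beta\mu)(A_i)\,\beta\mu|_{A_i}$.

\begin{corollary}\label{cor:row}
Let $X$ be finite, and suppose that the hypotheses of Theorem~\ref{thm:suff}
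hold with $\bar\nu$ in place of $\mu$. If $\delta$ is small enough in terms of
$\eta$ and $\epsilon$, then $f$ has a fixed point of which every $A_i$ is a
$2\delta$-cluster. Its stationary distribution is within a factor
$e^{\eta/10}$ of $\bar\nu$.
\end{corollary}

\begin{proof}
Let $\mathcal N$ be the compact convex set of probability measures with
$\max(\nu/\bar\nu)\le e^{\eta/10}\min(\nu/\bar\nu)$. Every $\nu\in\mathcal N$
satisfies the hypotheses with $\eta/2$ and $2\delta$. This gives a doubly
stochastic fixed point $k_\nu$, with factor $b_\nu(x)=k_\nu(x,x)^{1/2}$. The
map $\nu\mapsto k_\nu$ is bounded, and has a closed graph by uniqueness in
$\cB$, so it is continuous.

Let $\Psi(\nu)$ be the probability measure proportional to $\beta\mu/b_\nu$. By
\eqref{eq:b}, the ratio $\Psi(\nu)/\bar\nu$ on $A_i$ is a common constant times
$(1+O(\rho))(\nu(A_i)/\bar\nu(A_i))^{1/2}$. So $\Psi$ maps $\mathcal N$ into
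itself when $\rho$ is small. Brouwer's theorem gives $\nu$ with
$b_\nu\nu\propto\beta\mu$. The walk $k_\nu(x,y)\nu(dy)$ is then a fixed point
of $f$.
\end{proof}

\section{Existence of fixed points and collapse}

So far a cluster was given in advance. We now drop this assumption and show
that a sealed set that is too wide for its mass is always cut.

\subsection{Cutting a sealed set}

Fix $0<\kappa\le1/(4d)$. Call $A$ \emph{spread} if $\nu_A(U)<1-2d\kappa$ for
every closed axis-parallel cube $U$ of side $\kappa\sqrt{\nu(A)}$.

\begin{lemma}\label{lem:cut}
Let $c\ge c_0(\kappa,d,R)$, $m\le1$, $t=c/m$ and $n\ge1+\log_2t$. Let $A$ be
spread, with $m/2\le\nu(A)\le2m$ and $\ell_j(A)\le mt^{-2}$ for
$n-\log_2t\le j\le n$. Then there is a set $B$ with
$\ell_{n+10}(B)\le mt^{-4}$ such that $A\cap B$ and $A\setminus B$ both have
mass at least $\frac34\kappa\nu(A)$.
\end{lemma}

\begin{proof}
Put $r=\kappa\sqrt{\nu(A)}$, and let $a_i$ be the least number with
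$\nu_A(x_i\le a_i)\ge\kappa$. Applying the definition of spread to the cube
$\prod_i[a_i,a_i+r]$, we find $i$ with $\nu_A(x_i\ge a_i+r)\ge\kappa$.

Consider $A'=A\cap\{x_i\le s\}$ for $s\in[a_i,a_i+r)$. Both $A'$ and
$A\setminus A'$ have mass at least $\kappa\nu(A)$. Average over $s$, and use
Cauchy--Schwarz and \eqref{eq:rough} with $2m$ in place of $m$. For some $s$,
\[
Q_n\big(A'\times(A\setminus A')\big)
\le\frac1r\iint_{A\times A}|x_i-y_i|\,dQ_n\le\frac{Cm}{\kappa\sqrt c}.
\]
Hence $\ell_n(A')\le Cm/(\kappa\sqrt c)$. For large $c$, the set $B=(A')^*$ of
Lemma~\ref{lem:seal} satisfies $\nu(A'\triangle B)\le\kappa m/8$, and has the
required properties.
\end{proof}

\subsection{The critical dimension}

\begin{theorem}\label{thm:conc}
Let $\eta>0$ and $c\ge c_0(\eta,d,R,\epsilon)$. For every fixed point of $f$ or
$f_2$ there are finitely many cubes $U_j$ with
\[
\sum_j(\diam U_j)^2\le\eta,\qquad \nu\Big(\bigcup_jU_j\Big)\ge1-\eta .
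\]
\end{theorem}

\begin{proof}
We choose $\kappa$ small and then $c$ large. Call a set of mass $m>0$
\emph{sealed} if its leakage is at most $mt^{-2}=m^3/c^2$. We build a binary
tree of sealed sets with root $X$, whose leaves are the sets that are not
spread.

Let $A$ be sealed and spread, of mass $m$, and take $B$ from
Lemma~\ref{lem:cut}. The sets $A_1=A\cap B$ and $A_2=A\setminus B$ have leakage
at most $2mt^{-2}$. The children of $A$ are $A_1^*$ and $A_2^*$. By
Lemma~\ref{lem:seal},
\begin{equation}\label{eq:tree}
\|1_A-1_{A_1^*}-1_{A_2^*}\|_{L^1(\nu)}\le50m^3/c^2 .
\end{equation}
Their masses lie between $\kappa m/2$ and $(1-\kappa/2)m$, and their leakages
are at most $mt^{-4}$. For large $c$ they are therefore sealed, and
\[
\nu(A_1^*)^3+\nu(A_2^*)^3\le(1-\kappa/2)^2(1+50c^{-2})m^3\le(1-\kappa/2)m^3 .
\]
A sealed set has $m/2\le Q(A\times A)\le\|k\|_\infty m^2$. Its mass is thus
bounded below, and the tree is finite.

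The sum of $\nu(A)^3$ over the tree is at most $2/\kappa$. Summing
\eqref{eq:tree} gives
\[
\Big\|1-\sum_{A\text{ leaf}}1_A\Big\|_{L^1(\nu)}
\le\frac{100}{\kappa c^2}\le\kappa .
\]
In particular the masses of the leaves add up to at most $2$. Each leaf $A$ has
a cube of side $\kappa\sqrt{\nu(A)}$ that misses at most $2d\kappa\nu(A)$ of
its mass. These cubes have squared diameters adding up to at most
$2d\kappa^2$, and they cover all but $\kappa+4d\kappa$ of $\nu$.
\end{proof}

Let $\mathcal H^2$ denote two-dimensional Hausdorff measure.

\begin{theorem}\label{thm:exist}
If $\mu(Z)=1$ for some set $Z$ with $\mathcal H^2(Z)=0$, then $f_2$ has a fixed
point for all sufficiently large $c$, and for all $c>0$ if $\mu$ also has no
atoms. Otherwise there is $c_0$ such that $f_2$ has no fixed point for any
$c\ge c_0$.
\end{theorem}

\begin{proof}
Suppose that fixed points exist for arbitrarily large $c$. Apply
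Theorem~\ref{thm:conc} with $\eta=2^{-j}$ and $\nu=\mu$, and let $Z_j$ be the
union of the cubes. Then $Z=\limsup_jZ_j$ has $\mu(Z)=1$ and
$\mathcal H^2(Z)=0$.

Conversely, suppose that $Z$ exists. Call $U$ \emph{narrow} if $\mu(U)>0$ and
$(\diam U)^2\le\mu(U)/(32c)$. Given a set $Y$ and $\zeta>0$, write $Y\cap Z$ as
a countable disjoint union of sets whose squared diameters add up to at most
$\zeta$. Those that are not narrow have total mass at most $32c\zeta$. Thus
finitely many disjoint narrow sets fill $Y$ up to an arbitrarily small mass.

Take $\delta$ from Theorem~\ref{thm:suff} with $\eta=\frac12$. Partition $X$
into pieces $Y$ of positive, $\delta$-fine mass and of diameter at most
$\delta$. This is possible if $c\ge1/\delta$, and for every $c$ if $\mu$ has no
atoms. In each $Y$ fix one narrow set $U_0$, nearly fill $Y\setminus U_0$ with
narrow sets, and add the remainder to $U_0$. If the remainder is light enough,
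the enlarged set still has $\sigma^2(U_0)\le\mu(U_0)/(16c)$. So
Theorem~\ref{thm:suff} applies to the resulting partition.
\end{proof}

\subsection{Collapse of the iterates}

We now describe what the iteration does in place of converging. The term $m_*$
below allows for finite samples.

\begin{theorem}\label{thm:collapse}
Suppose that $\mu(S)\le M(\diam S)^2+m_*$ for all sets $S$, where $m_*\ge0$.
There are $c_0,\gamma>0$, depending only on $M,d,R,\epsilon$, with the
following property. Let $c\ge c_0$, let $p_{n+1}=f_2(p_n)$ with any $p_0$, and
let $n\ge n_0(c,\gamma)$. Put $m=\max\{8m_*,e^{-\gamma\sqrt n}\}$. Then $X$ has
a partition into sets of mass at most $m$ whose leakage under $p_n$ is at most
$m^3$, and
\[
\iint|x-y|^2p_n(x,y)\,d\mu(x)\,d\mu(y)\le m .
\]
If $m_*=0$, the operators $K_n$ converge strongly to the identity on
$L^2(\mu)$.
\end{theorem}

\begin{proof}
Choose $\kappa\le1/(4d)$ with $Md\kappa^2\le\frac14$. A set that is not spread
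satisfies $\mu(A)/2\le Md\kappa^2\mu(A)+m_*$. So every set of mass greater than
$4m_*$ is spread.

For $0<m\le1$ and $t=c/m$, call $(n,m)$ \emph{good} if some partition into sets
of mass at most $m$ has leakage at most $mt^{-2}$ at time $n$. The trivial
partition shows that $(n,1)$ is good for every $n$.

Suppose that $(n,m)$ is good. By merging small parts we may assume that there
are at most $3/m$ parts $A_1,A_2,\dots$. Seal each of them by
Lemma~\ref{lem:seal}. Form the partition consisting of $A_1^*$,
$A_2^*\setminus A_1^*$, and so on, together with the complement of
$\bigcup A_i^*$. It has at most $4/m\le t$ parts. Since
$\sum_i\mu(A_i\triangle A_i^*)\le13mt^{-2}$, each part has mass at most
$(1+13t^{-2})m$. Any pair of points that it separates is separated by some
$A_i^*$. Its leakage is therefore at most $2mt^{-3}$ from time $n+10$ to time
$n+t$.

Put $n'=n+10+\lceil\log_2t\rceil$. Applying \eqref{eq:rough}, with $2m$ in
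place of $m$, to every part and every coordinate gives
\begin{equation}\label{eq:steps}
\iint|x-y|^2\,dQ_{n'}\le\frac4m\cdot\frac{Cm}t+2R^2mt^{-3}\le\frac{Cm}c .
\end{equation}
If $m>8m_*$, every part of mass at least $m/2$ is spread, and we split it by
Lemma~\ref{lem:cut}. For large $c$, all new parts have mass at most
$m'=(1-\kappa/2)m$. The new leakage at time $n'+10$ is at most
$4mt^{-3}\le m'^3/c^2$. Thus $(n'+10,m')$ is good.

Let $m^{(i)}=(1-\kappa/2)^i$ and $s_i=i(21+i+\log_2c)$. By induction,
$(n,m^{(i)})$ is good for all $n\ge s_i$, and \eqref{eq:steps} holds with
$m^{(i)}$ at all times from $s_{i+1}$ on. This is valid up to and including the
first $i$ with $m^{(i)}\le8m_*$.

Take $\gamma=\kappa/4$. The first $i$ with
$m^{(i)}\le\max\{8m_*,e^{-\gamma\sqrt n}\}$ satisfies $i\le1+\sqrt n/2$, so
$s_{i+1}\le n$ for large $n$. This proves both bounds. If $m_*=0$, the second
bound gives $K_nh\to h$ for Lipschitz $h$, and by density for all
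$h\in L^2(\mu)$.
\end{proof}

\section{Examples}

\subsection{Uniform data in a cube}

Let $\mu$ be Lebesgue measure on $[0,1]^d$, and consider $f_2$. A ball has the
least second moment among sets of given volume. Hence
\[
\sigma^2(S)\ge\gamma_d\,\mu(S)^{2/d},\qquad
\gamma_d=\frac1{(d+2)v_d^{2/d}},
\]
with equality for balls, where $v_d$ is the volume of the unit ball. By
Theorem~\ref{thm:nec}, a $\delta$-cluster of $\delta$-fine volume $m$ satisfies
\[
16\gamma_d\,c\,m^{2/d}\le(1+o(1))\,\epsilon m\qquad(\delta\to0).
\]
For $d=1$ this bounds the length of a cluster from \emph{above} by about
$3\epsilon/(4c)$. By Theorem~\ref{thm:suff}, equal intervals attain this bound
as $c\to\infty$. For $d\ge3$ it bounds the volume from \emph{below} by about
$(16\gamma_dc/\epsilon)^{d/(d-2)}$. For $d=2$ the volume cancels.

\begin{corollary}\label{cor:plane}
Let $\mu$ be uniform on the unit square. If $c<\pi\epsilon/4$, then for every
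$\delta>0$ some fixed point of $f_2$ partitions the square into
$\delta$-clusters of area at most $\delta$. If $c>\pi\epsilon/4$, then for some
$\delta>0$ no fixed point of $f_2$ has a $\delta$-cluster of area at most
$\delta$.
\end{corollary}

\begin{proof}
Small areas are fine and $\gamma_2=1/(4\pi)$, which gives the second claim. For
the first, choose $\eta$ with $c<(1-\eta)\pi\epsilon/4$. Every disc then
satisfies the variance condition of Theorem~\ref{thm:suff} strictly. Divide the
square into small squares, and fix a disc in each. By Vitali's covering
theorem, the rest of each small square can be filled with finitely many
disjoint discs, up to an arbitrarily small remainder. Add the remainder to the
fixed disc and apply Theorem~\ref{thm:suff}.
\end{proof}

\subsection{Finite samples}

Let $\mu$ be the empirical measure of $N$ independent samples from a bounded
density on $[0,1]^d$, where $d\ge2$. Apply Bernstein's inequality and a union
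bound to the dyadic cubes of side at least $N^{-1/2}$. With probability tending
to one, each has empirical mass at most twice its probability plus
$O(\log N/N)$. Any set $S$ is covered by $2^d$ such cubes of side
$O(\diam S+N^{-1/2})$. So Theorem~\ref{thm:collapse} applies with
$m_*=O(\log N/N)$ and with $M$ independent of $N$.

Thus, for a fixed $c$ above a threshold that does not depend on $N$, the
iteration $f_2$ breaks the sample into groups of $O(\log N)$ points within
$O(\log^2N)$ steps. This happens even if the density consists of a few well
separated components and the iteration starts from the correct clustering.

\subsection{Comparison with earlier results}

The contraction argument of \cite{RK} takes $c$ small in terms of upper and
lower bounds on the kernels. Our constants do not depend on such bounds, and
the difference matters. On the interval and the square, the partitions above
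give infinitely many fixed points of $f_2$ for every small $c$. Uniqueness for
weak feedback therefore needs a restriction on the class of kernels.

\section{Future work}

For the row stochastic iteration and a bounded density in dimension at least
two, Theorem~\ref{thm:conc} shows that the stationary distribution of a fixed
point ignores almost all of the data as $c\to\infty$. We have not decided
whether such fixed points exist. Our proof of collapse does not cover that
iteration, because its stationary distribution changes from step to step. The
constants $c_0$ given by our proofs are very large, and we have not tried to
optimize them. Finally, \cite{RK} also computes diffusion distances from a
fixed number of eigenvectors. It would be useful to know whether this
truncation, introduced for efficiency, also prevents the collapse.

\end{document}
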